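# WORST-CASE LEARNING CURVES OF SUPPORT VECTOR MACHINES FOR ALL NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The margin of a support vector machine (SVM) can be measured in any norm. We determine how the norm affects the worst-case generalization error of the hard-margin SVM on noise-free data. At any sufficiently small fixed margin, the error after $N$ examples has order $1/N$, $(\log N)/N$ or $1$, and we characterize the Banach norms of each kind. Some equivalent norm gives the order $1/N$ at every margin if and only if the space is superreflexive. For the $L_p$ norms, with a small margin and enough dimensions and examples, we find the error up to an absolute constant for all $2\le p\le\infty$. We also show that the loss against the best learner is exponential in $p/(p-1)$ as $p\to1$.

## 1. INTRODUCTION

An SVM separates the examples by the hyperplane farthest from them [1], and distance may be measured in any norm [2]. Pedroso and Murata [3] found in simulations that the index $p$ of the $L_p$ norm had little effect on the generalization error. Ikeda and Murata [4] studied this through the point of the convex hull of the examples nearest the origin. They bounded the angle between the $L_2$ and $L_p$ solutions and left the generalization error itself for future work.

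The Euclidean case is understood. At margin $\gamma$, the expected error after $N$ examples is $O(1/(\gamma^2N))$ [1], and Hanneke and Kontorovich [5] recently proved the corresponding high-probability bound. The optimal bound in terms of the dimension is in [6]. For other norms, the usual bounds apply to all classifiers with a large margin and contain logarithmic factors [7]. Such factors are necessary for uniform bounds [8, 9] and for AdaBoost [10], but this does not settle the behavior of the exact maximizer. It is also known that some algorithm can learn in a Banach space exactly when the space has nontrivial type [11–13].

In this paper, we ask for which norms the SVM itself learns as fast as possible. For hard margins and noise-free data, the answers are as follows.

- At a small fixed margin there are exactly three worst-case learning curves. The optimal order $1/N$ occurs when the thin slices of the dual ball are uniformly compact, and only then (Theorem 1).
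- An equivalent norm of this kind exists exactly in superreflexive spaces (Theorem 2). Hence there is a space that is as easy to learn in as a Hilbert space, but in which the SVM is suboptimal for every equivalent norm.
- In $\mathbb R^M$, for small $\gamma$ and for $M$ and $N$ above explicit thresholds, the $L_p$ SVM is optimal up to an absolute constant when $2\le p\le\log M$. Beyond that it loses a logarithmic factor, which we determine (Theorem 3). As $p\to1$ it loses a factor exponential in $p/(p-1)$ (Theorem 4).

The closest analogue of the first result is Hanneke's characterization of the classes on which all consistent learners have error $O(1/N)$ [14].

In the following, $X$ is a real Banach space of dimension at least two and $X^*$ is its dual. An example $(x,y)\in X\times\{\pm1\}$ is written $f=yx$. A distribution, or a finite sequence of examples, *has margin* $\gamma\in(0,1)$ if $\|f\|\le1$ and $w^*(f)\ge\gamma$ almost surely for some $w^*\in X^*$ with $\|w^*\|\le1$. The generalization error of $w\in X^*$ is

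$$\mathrm{err}(w)=P\{w(f)\le0\}.\tag{1}$$

Logarithms are natural. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise. We assume measurability throughout; the lower bounds use only finitely supported distributions.

## 2. SUPPORT VECTOR MACHINES WITH AN ARBITRARY NORM

Given independent examples $f_1,\dots,f_N$, the SVM returns a maximizer $\hat w$ in

$$\max_{\|w\|\le1}\min_i w(f_i)=\min\{\|v\|:v\in\mathrm{conv}(f_1,\dots,f_N)\}.\tag{2}$$

The equality is the minimax theorem. Ties may be broken by any rule unless we specify one.

Let $E(N,\gamma)$ be the supremum of the expected error of the SVM over the distributions with margin $\gamma$. Let $E^*(N,\gamma)$ be the infimum of the same quantity over all learning algorithms. Let $d_\gamma$ be the supremum of the sizes of subsets of the unit ball all of whose labelings have margin $\gamma$. When $d_\gamma\ge2$, the one-inclusion predictor for partial concept classes [15] and the standard shattering argument give

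$$E^*(N,\gamma)\asymp\min\{1,d_\gamma/N\}.\tag{3}$$

An Auerbach basis of a plane shows that $d_\gamma\ge2$ for $\gamma\le1/2$.

The space has *type* $r$ if $\mathbb E\|\sum\pm x_i\|\le T(\sum\|x_i\|^r)^{1/r}$ for some $T$ and all finite sequences, with independent random signs. The type is *nontrivial* if $r>1$, and then

$$d_\gamma\le(T/\gamma)^{r/(r-1)}.\tag{4}$$

We use two classical facts [16, Ch. 13]. If $X$ has nontrivial type, so does $X^*$. If it does not, then for all $n$ and $\gamma<1$ there are unit vectors $x_1,\dots,x_n$ with $\|\sum a_ix_i\|\ge\gamma\sum|a_i|$ for all scalars $a_i$.

The nearest point $v$ in (2) satisfies $\hat w(v)=\|v\|$, which is the relation studied in [4]. We need to know how many functionals satisfy it approximately. For $\|x\|=1$ and $0<\eta\le1$, define the *slice*

$$S(x,\eta)=\{w\in X^*:\|w\|\le1,\ w(x)\ge1-\eta\}.\tag{5}$$

**Definition.** The norm has *uniformly compact slices* if for every $s>0$ there are $\eta>0$ and $J<\infty$ such that no slice $S(x,\eta)$ contains more than $J$ points at mutual distances at least $s$.

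Every finite-dimensional norm has this property. So does every uniformly smooth norm, because the diameters of its slices tend to zero uniformly. On $\ell_2$, let $P$ be the orthogonal projection onto $e_1^\perp$. The norm $\|x\|_2+\epsilon\|Px\|_2$ lacks the property for every $\epsilon>0$, since each slice at $e_1$ contains an infinite-dimensional disc of radius $\epsilon$.

## 3. DELETED EXAMPLES AND UPPER BOUNDS

Let $f_1,\dots,f_n$ have margin $\gamma$. Call $B\subsetneq\{1,\dots,n\}$ a *deletion set* if some SVM solution $w_B$ for $(f_i)_{i\notin B}$ has $w_B(f_i)\le0$ for all $i\in B$. Fix one such $w_B$, and let $\gamma_B\ge\gamma$ be its margin on the retained examples. Distinct deletion sets satisfy

$$\max_i|w_B(f_i)-w_{B'}(f_i)|\ge\gamma.\tag{6}$$

A *family* $\mathcal F$ is a nonempty collection of deletion sets of equal size. Let $\pi_i$ be the fraction of its members that contain $i$, and put

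$$I=\{i:\pi_i<1\},\qquad k(\mathcal F)=\sum_{i\in I}\pi_i .$$

Thus $k(\mathcal F)=|B\cap I|$ for every $B\in\mathcal F$.

The scheme of Lemmas 1 and 4, which counts deleted sets by an entropy induction on a variance-like quantity, is to our recollection the one used for Hilbert spaces in [5]. We do not claim that scheme as new.

### 3.1. From Counting to Generalization

**Lemma 1** *Let $D,b\ge1$. Suppose that, for every $k\le N$, any $N+k$ examples with margin $\gamma$ have at most $e^Db^k$ deletion sets of size $k$. Then, for every distribution with margin $\gamma$, with probability at least $1-\delta$,*

$$\mathrm{err}(\hat w)\le eb\,\lceil D+\log(1/\delta)\rceil/N.\tag{7}$$

*In particular, $E(N,\gamma)\lesssim bD/N$.*

**Proof** The moment $\mathbb E\,\mathrm{err}(\hat w)^k$ is the probability that $k$ further examples are all misclassified. In that event their indices form a deletion set. By exchangeability,

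$$\mathbb E\,\mathrm{err}(\hat w)^k\le e^Db^k\Big/\binom{N+k}{k}\le e^D(bk/N)^k.$$

Apply Markov's inequality with $k=\lceil D+\log(1/\delta)\rceil$. If this $k$ exceeds $N$, then (7) is trivial. Integrating (7) bounds the mean. $\square$

If ties are broken by a rule that ignores the order of the examples, it suffices to count the deletion sets produced by that rule.

### 3.2. Uniformly Compact Slices

**Lemma 2** *Suppose that the slices are uniformly compact, and take $\eta,J$ for $s=\gamma$. There are at most $2J(4/(\eta\gamma))^k$ deletion sets of size $k$.*

**Proof** Put $\sigma=\eta\gamma/4$. We prove $|\mathcal F|\le2J\sigma^{-k(\mathcal F)}$ by induction on $k(\mathcal F)$.

If $\pi_i>\sigma$ for some $i\in I$, pass to the members containing $i$. This keeps a fraction greater than $\sigma$ of the family and lowers $k(\mathcal F)$ by at least one.

Otherwise, let $v=\sum_{i\in I}\alpha_if_i$ be a nearest point of $\mathrm{conv}(f_i:i\in I)$, and write $\alpha(B)=\sum_{i\in B\cap I}\alpha_i$. Every retained index lies in $I$, so $\gamma\le\|v\|\le\gamma_B$. Therefore

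$$w_B(v)\ge\|v\|(1-\alpha(B))-\alpha(B)\ge\|v\|\bigl(1-2\alpha(B)/\gamma\bigr).$$

The average of $\alpha(B)$ over $\mathcal F$ is at most $\sigma$. Hence at least half of the $w_B$ lie in $S(v/\|v\|,\eta)$, and (6) gives $|\mathcal F|\le2J$. $\square$

### 3.3. Nontrivial Type

The next proof is the convexified packing argument of [17].

**Lemma 3** *If $X$ has nontrivial type, there are at most $(2n)^{C}$ deletion sets, where $C$ depends only on $X$ and $\gamma$.*

**Proof** Put $\epsilon=\gamma/10$. There is an integer $m$ such that, in both $X$ and $X^*$, every convex combination of points of the unit ball is within $\epsilon$ of an average of $m$ of those points, with repetitions allowed. This is Maurey's argument: sampling $m$ points gives expected distance at most $2Tm^{1/r-1}$.

Equip $X^*$ with the seminorm $\max_i|w(f_i)|$. Choose $w^1,w^2,\dots$ in the dual unit ball, as long as possible, each at distance greater than $3\epsilon$ from the convex hull of its predecessors. By separation, for $j\ge2$ there is $y_j\in\mathrm{conv}(\pm f_1,\dots,\pm f_n)$ with

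$$w^j(y_j)>w^i(y_j)+3\epsilon\qquad(i<j).$$

Replacing $y_j$ by an average of $m$ of the points $\pm f_i$ leaves a gap greater than $\epsilon$. There are at most $(2n)^m$ such averages. Each serves at most $3/\epsilon$ indices $j$, because the corresponding values increase by more than $\epsilon$ within $[-1,1]$. The sequence thus has length $L\le1+3(2n)^m/\epsilon$.

Every point of the dual unit ball is now within $4\epsilon$, in the seminorm, of one of at most $L^m$ averages of the $w^j$. By (6), distinct deletion sets need distinct averages. $\square$

### 3.4. Uniformly Convex Functions

Put $u_B=w_B/\gamma_B$. This functional has least norm subject to $u(f_i)\ge1$ for $i\notin B$, and $\|u_B\|\le1/\gamma$. Let $B$ be uniform in $\mathcal F$. For $0<\pi_i<1$, define

$$\Delta_i=\mathbb E[u_B(f_i)\mid i\notin B]-\mathbb E[u_B(f_i)\mid i\in B]\ge1.$$

Let $\tau(\mathcal F)=\max_i\pi_i\Delta_i$ over these indices, with $\tau(\mathcal F)=0$ if $|\mathcal F|=1$.

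Call a convex function $\Phi\ge0$ on $X^*$ *admissible* if

$$\frac{\Phi(u)+\Phi(u')}2-\Phi\Bigl(\frac{u+u'}2\Bigr)\ge\frac{\|u-u'\|}2\quad\text{whenever }\|u-u'\|\ge1.\tag{8}$$

**Lemma 4** *Let $\Phi$ be admissible, and let $R<\infty$ be its supremum on the ball of radius $1/\gamma$.*

*(i) Suppose that $\Phi$ is a multiple of $\|\cdot\|^r$ with $r\ge1$, and put $G(V)=V\log(e^2rR/V)$, $G(0)=0$. Then*

$$\log|\mathcal F|\le k(\mathcal F)+G\bigl(R\min\{1,r\tau(\mathcal F)\}\bigr).$$

*(ii) Let $0<\sigma\le1$ and $T\ge0$. Suppose that $\log|\mathcal F|\le k(\mathcal F)+T$ for all families with $\tau(\mathcal F)<\sigma$. Then every family satisfies*

$$\log|\mathcal F|\le k(\mathcal F)+T+R\log(e/\sigma).$$

**Proof** Write $\bar u=\mathbb Eu_B$ and $V(\mathcal F)=\mathbb E\Phi(u_B)-\Phi(\bar u)\in[0,R]$.

For $|\mathcal F|\ge2$, choose $i$ attaining $\tau=\tau(\mathcal F)$, and write $\pi=\pi_i$, $\Delta=\Delta_i$. Split $\mathcal F$ into $\mathcal F_1$, whose members contain $i$, and the rest $\mathcal F_0$. Then $k(\mathcal F_1)\le k(\mathcal F)-1$ and $k(\mathcal F_0)\le k(\mathcal F)$. With $H$ the binary entropy,

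$$\begin{aligned}\log|\mathcal F|&=H(\pi)+\pi\log|\mathcal F_1|+(1-\pi)\log|\mathcal F_0|,\\ V(\mathcal F)&=W+\pi V(\mathcal F_1)+(1-\pi)V(\mathcal F_0).\end{aligned}\tag{9}$$

Here $W$ is the Jensen gap of $\Phi$ at the two conditional means, which are at distance at least $\Delta$. A two-point Jensen gap is concave in the weight and vanishes at the endpoints. Hence (8) gives $W\ge\pi(1-\pi)\Delta$.

For $0<\sigma\le\min\{1,\tau\}$ we have $\log(e/\pi)\le\log(e\Delta/\sigma)\le\Delta\log(e/\sigma)$. Using $t\log(1/t)\le1-t$ at $t=\pi$ and $t=1-\pi$, we obtain

$$H(\pi)\le\pi+\pi(1-\pi)\log(e/\pi)\le\pi+W\log(e/\sigma).\tag{10}$$

For (ii), split whenever $\tau\ge\sigma$. Induction on $|\mathcal F|$ with (9) and (10) gives $\log|\mathcal F|\le k(\mathcal F)+T+V(\mathcal F)\log(e/\sigma)$.

For (i), observe that $\bar u(f_j)\ge1-\tau$ for every $j\in I$. If $\tau<1$, then $\bar u/(1-\tau)$ satisfies the constraints defining each $u_B$, so $\|\bar u\|\ge(1-\tau)\|u_B\|$. In all cases, therefore,

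$$V:=V(\mathcal F)\le R\min\{1,r\tau\}.\tag{11}$$

We may thus use (10) with $\sigma=V/(rR)$, for which $\log(e/\sigma)=G'(V)$. The function $G$ is concave and increasing on $[0,rR]$. Induction on $|\mathcal F|$, starting from the trivial case $|\mathcal F|=1$, gives

$$\log|\mathcal F|\le k(\mathcal F)+WG'(V)+G(V-W)\le k(\mathcal F)+G(V).$$

Now apply (11). $\square$

## 4. FLAT SLICES AND LOWER BOUNDS

When a thin slice is large, a slight movement of the nearest point can move the estimator a long way. We arrange the examples so that every maximizer moves against those missing from the sample. The sampling step is a coupon-collector argument, as in the lower bounds of [8, 14].

### 4.1. Tilting the Convex Hull

Let $x,z_1,\dots,z_n$ lie in the unit ball of $X$, and let $0<a\le1$. Call $B\subset\{1,\dots,n\}$ *$(a,\eta)$-good* if some $w$ with $\|w\|\le1$ satisfies

$$w(x)\ge1-\eta,\qquad|w(z_i)+a\mathbf 1_B(i)|\le a\eta\quad(1\le i\le n).\tag{12}$$

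**Lemma 5** *Let $k\ge1$, $n\ge40k$, $\eta=k/(80n)$ and $N\ge C_0n\log n$, with $C_0$ a large absolute constant. Let $x,z_1,\dots,z_n$ be possibly random. Suppose that each fixed $B$ with $|B|\le10k$ is $(a,\eta)$-good with probability at least $0.99$. Then, for every tie-breaking rule,*

$$E(N,a/32)\gtrsim(k/N)\log(n/k).$$

**Proof** Define

$$g=\frac a4x-\frac1{2n}\sum_jz_j,\qquad f_i=g+z_i,\qquad f_i'=f_i+2ax.\tag{13}$$

These vectors have norm at most $4$. The examples are these vectors divided by $4$; we omit this common factor in the calculation.

Give each $f_i$ the probability $\mu$ defined by $(1-\mu)^N=k/n$. Then $\mu\asymp\log(n/k)/N$ and $n\mu\le1/2$. Divide the remaining probability equally among $g,f_1',\dots,f_n'$.

Let $B$ be good and put $\phi=|B|/n$. On $g$, on all $f_i'$ and on the $f_i$ with $i\notin B$, the functional in (12) takes values at least

$$a/4+a\phi/2-2a\eta.\tag{14}$$

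In particular, the scaled distribution has margin $a/32$ whenever $\emptyset$ is good.

Now let $B$ index the $f_i$ missing from the sample. We have $\mathbb E|B|=k$, and $\mathbb E|B|^2\le k^2+k$ by negative correlation. The Paley–Zygmund and Markov inequalities give

$$P\{k/2\le|B|\le10k\}\ge1/8-1/50>0.1.\tag{15}$$

For large $C_0$, all of $g,f_1',\dots,f_n'$ occur with probability at least $0.99$. The sampled indices are independent of the vectors. With probability bounded below, therefore, both events hold and both $B$ and $\emptyset$ are good.

On this event $40\eta\le\phi\le1/4$. Let $\hat w$ be any solution and $m$ its margin. By (14), $m\ge a/4+0.45a\phi$.

Put $y_i=m-\hat w(f_i)$. Then $y_i\le0$ for $i\notin B$. Also $y_i\le2a$ for all $i$, because $\hat w(f_i')\ge m$. Apply $\hat w$ to the identity

$$\frac12g+\frac1{2n}\sum_if_i=\frac a4x.$$

This gives

$$0.45a\phi\le m-\frac a4\le\frac1{2n}\sum_{i\in B}y_i\le a\phi.$$

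Hence $m\le a/2$, and the average of $y_i$ over $B$ is at least $0.9a$. Since $y_i\le2a$, at least a quarter of the indices in $B$ have $y_i>a/2$, and so $\hat w(f_i)<0$. The error is at least $k\mu/8$. By averaging, some realization of the vectors for which $\emptyset$ is good gives the claimed bound. $\square$

### 4.2. Good Sets from Noncompact Slices

**Lemma 6** *Suppose that the slices are not uniformly compact. There is $a\in(0,1]$ such that, for all $n$ and $\eta>0$, some $x,z_1,\dots,z_n$ in the unit ball make every $B$ with $|B|\le10$ an $(a,\eta)$-good set.*

**Proof** There is $s>0$ such that, for every $m$, some slice $S(x_m,1/m)$ contains an $s$-separated sequence $w_{m,0},\dots,w_{m,m}$. In an ultrapower of $X^*$ along a free ultrafilter, the classes $\omega_j=(w_{m,j})_m$ form an infinite, bounded, $s$-separated set of unit vectors.

We use the Kadets–Pełczyński theorem [18, Sec. 1.5]. It states that a bounded set at positive distance from zero contains a basic sequence, unless its weak closure is weakly compact and omits zero. In the exceptional case, subtract a weak cluster point from the $\omega_j$, discard at most one of them, and apply the theorem again. After selecting and relabeling, we find $\omega$ such that $(\omega_j-\omega)_{j\ge0}$ is basic and bounded away from zero.

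The coordinate functionals of this sequence are uniformly bounded. Hence there is $c\in(0,1]$ such that, for all $n$ and all scalars $\lambda_j$,

$$\Bigl\|\sum_{j=1}^n\lambda_j(\omega_j-\omega_0)\Bigr\|\ge2c\max_j|\lambda_j|.$$

Fix $n$. By compactness of the unit sphere of coefficients, the same inequality with $c$ in place of $2c$ holds for $w_j=w_{m,j}$ for arbitrarily large $m$. Put $x=x_m$.

By duality, the image of the unit ball under $z\mapsto((w_j-w_0)(z))_{j=1}^n$ contains the open $\ell_1$ ball of radius $c$. Choose $\|\tilde z_i\|\le1$ with $(w_j-w_0)(\tilde z_i)=-(c/2)\delta_{ij}$, and put $z_i=(\tilde z_i-w_0(\tilde z_i)x)/2$. Then $\|z_i\|\le1$ and

$$|w_j(z_i)+(c/4)\delta_{ij}|\le1/m\qquad(0\le j\le n).$$

For $|B|\le10$, the functional $w_0+\frac1{10}\sum_{j\in B}(w_j-w_0)$ is a convex combination of the $w_j$. It satisfies (12) with $a=c/40$ once $m\ge1/(a\eta)$. $\square$

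## 5. CLASSIFICATION OF NORMS

### 5.1. Three Learning Curves

**Theorem 1** *For every Banach space $X$ of dimension at least two, exactly one of the following cases occurs. The estimates hold for all sufficiently small $\gamma$, all $N\ge2$ and every tie-breaking rule, with constants depending only on $X$ and $\gamma$.*

*(a) The slices are uniformly compact, and $E(N,\gamma)\asymp E^*(N,\gamma)\asymp1/N$.*

*(b) The slices are not uniformly compact, but $X$ has nontrivial type. Then $E(N,\gamma)\asymp(\log N)/N$, whereas $E^*(N,\gamma)\asymp1/N$.*

*(c) $X$ does not have nontrivial type, and $E(N,\gamma)\ge E^*(N,\gamma)\ge1/2$.*

*The upper bounds in (a) and (b), and the statement (c), hold for every $\gamma\in(0,1)$.*

**Proof** If the slices are uniformly compact, Lemmas 1 and 2 give $E\lesssim1/N$, and (3) gives the lower bound.

If $X$ has nontrivial type, Lemmas 1 and 3 give $E\lesssim(\log N)/N$, while (3) and (4) give $E^*\asymp1/N$. If in addition the slices are not uniformly compact, use Lemmas 5 and 6 with $k=1$ and $n=\lceil\sqrt N\rceil$. They give $E\gtrsim(\log N)/N$ for $\gamma\le a/32$ and large $N$. Bounded $N$ is covered by (3).

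If $X$ does not have nontrivial type, take unit vectors $x_1,\dots,x_n$ with $\|\sum a_ix_i\|\ge\gamma\sum|a_i|$. By the Hahn–Banach theorem, every labeling has margin $\gamma$. With uniform inputs and a random labeling, every learner has expected error at least $\frac12(1-1/n)^N$. Let $n\to\infty$.

The conclusions of (a) and (c) are incompatible, so the three cases are disjoint. $\square$

No intermediate order, such as $(\log\log N)/N$, can therefore occur. The example in Section 2 shows that an arbitrarily small change of a Hilbert norm can move it from (a) to (b).

### 5.2. Changing the Norm

Equivalent norms define the same learning problems, up to constant factors in the radius and the margin. One may thus hope to leave case (b) by a better choice of norm. Recall that $X$ is *superreflexive* if all its ultrapowers are reflexive. This property is unchanged by passing to an equivalent norm.

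**Theorem 2** *A Banach space has an equivalent norm whose hard-margin SVM satisfies $E(N,\gamma)=O(1/N)$ for every fixed $\gamma$ if and only if it is superreflexive.*

**Proof** We use theorems of Enflo and James; see [19]. By Enflo's theorem, a superreflexive space has an equivalent uniformly smooth norm. This norm belongs to case (a).

Suppose that $X$ is not superreflexive, and fix any equivalent norm. By James's theorem, for every $\theta\in(0,1)$ and $n$ there are $x_1,\dots,x_n$ and $w_1,\dots,w_n$, of norm at most one, such that $w_j(x_i)=\theta$ for $j\le i$ and $w_j(x_i)=0$ for $j>i$. The $w_j$ are $\theta$-separated and lie in $S(x_n/\|x_n\|,1-\theta)$. The slices are therefore not uniformly compact, and case (b) or (c) holds. $\square$

James constructed a nonreflexive space of type 2 [20]. By (3) and (4), the best learner in this space has error $O(1/(\gamma^2N))$, as in a Hilbert space. Yet the SVM has the learning curve $(\log N)/N$ at small margins, whichever equivalent norm it uses.

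### 5.3. Soft Margins

The $\nu$-SVM studied in [4], with $1/N\le\nu\le1$, maximizes over $\|w\|\le1$ the quantity

$$O(w)=\min\Bigl\{\sum_i\alpha_iw(f_i):\ \sum_i\alpha_i=1,\ 0\le\alpha_i\le\frac1{\nu N}\Bigr\}.$$

**Proposition** *Suppose that the slices are not uniformly compact. For small $\gamma$, large $N$ and every $\nu$ chosen before seeing the sample, the $\nu$-SVM has worst-case expected error $\gtrsim(\log N)/N$.*

**Proof** Use Lemma 6 with $\eta$ sufficiently small in terms of $N$. Put $g=(a/4)x-\lambda\sum_jz_j$ and $f_i=g+z_i$, where $0<\lambda n\le a/4$. Each $f_i$ will have probability of order $(\log N)/N$, and $g$ receives the rest. After division by $4$, the distribution has margin $a/32$. It suffices to show that, with probability bounded below, every solution misclassifies some $f_i$.

Let $\|w\|\le1$ classify all $f_i$ correctly, and put $y_i=-w(z_i)$. Then $y_i<w(g)\le a/2$.

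If $\nu\le1/4$, take $n=\lceil\sqrt N\rceil$ and $\lambda=a/(4nN)$. Give each $f_i$ the probability $\mu$ with $(1-\mu)^N=1/n$. By (15) with $k=1$, with probability bounded below the missing set satisfies $1\le|B|\le10$ and $g$ occurs at least $N/4$ times. Let $t=\max\{0,\max_{i\notin B}y_i\}$. Put weight $1/(\nu N)$ on an example attaining $t$, if $t>0$, and spread the remaining weight over the copies of $g$. This gives

$$O(w)\le w(g)-\frac t{\nu N}\le\frac a4+\frac{\lambda a|B|}2.$$

The functional in (12) attains at least $a/4+\lambda a|B|-2a\eta$, so $w$ is not a solution.

If $\nu>1/4$, take $n=1$ and $\lambda=a/4$, and give $f_1$ probability $(\log N)/N$. With probability at least $1/2$ it occurs at most $2\log N$ times. Its total weight is then at most $\lambda/10$ for large $N$. Hence $O(w)\le a/4+\lambda a/2$, whereas the functional in (12) for $B=\{1\}$ attains at least $a/4+0.9\lambda a-2a\eta$. $\square$

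## 6. LEARNING CURVES FOR THE $L_p$ NORMS

A finite-dimensional norm always belongs to case (a), so the question becomes the size of the coefficient of $1/N$. Let $X$ be $\mathbb R^M$ with the $L_p$ norm, and let $1/p+1/q=1$. We use the inequalities of Ball–Carlen–Lieb and of Clarkson; see [21]:

$$\begin{aligned}\tfrac12(\|u\|_q^2+\|u'\|_q^2)-\|\tfrac{u+u'}2\|_q^2&\ge\tfrac{q-1}4\|u-u'\|_q^2&&(1<q\le2),\\ \tfrac12(\|u\|_q^q+\|u'\|_q^q)-\|\tfrac{u+u'}2\|_q^q&\ge2^{-q}\|u-u'\|_q^q&&(q\ge2).\end{aligned}\tag{16}$$

### 6.1. The Range $2\le p\le\infty$

For $p=\infty$, we break ties by least Euclidean norm. For the other values of $p$ the solution is unique. Put

$$\ell=\min\{p,\log M\},\qquad d=\frac\ell{\gamma^2},\qquad\Lambda=\min\Bigl\{\frac p\ell,\ M,\ \frac Nd\Bigr\}.$$

**Theorem 3** *There is an absolute $\gamma_0>0$ such that, for $2\le p\le\infty$, $\gamma\le\gamma_0$, $M\ge\gamma^{-6}$ and $N\ge d\log^2d$,*

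$$E(N,\gamma)\asymp\frac dN\log(e\Lambda),\qquad E^*(N,\gamma)\asymp\frac dN.\tag{17}$$

*For every distribution with margin $\gamma$, the SVM has error $\lesssim(d\log(e\Lambda)+\log(1/\delta))/N$ with probability at least $1-\delta$. All constants are absolute.*

In particular, the linear program obtained for $p=\infty$ has error of order $(\log M)^2/(\gamma^2N)$ once $N$ is large. Using $p=\log M$ on the same data removes one factor $\log M$.

**Proof** *Upper bounds.* For $p<\infty$, (16) shows that $\Phi=2p\|\cdot\|_q^2$ is admissible, with $R=2p/\gamma^2$. Lemma 4(i) gives

$$\log|\mathcal F|\le k(\mathcal F)+O(p/\gamma^2).\tag{18}$$

With Lemma 1, this settles $p\le\log M$.

Let $p>\ell=\log M$, and let $\ell'$ be conjugate to $\ell$. Then $\|u\|_{\ell'}\le\|u\|_q\le e\|u\|_{\ell'}$. Hence $2e^2\ell\|\cdot\|_{\ell'}^2$ is admissible, with $R\le2e^2d$. We verify the hypothesis of Lemma 4(ii) for three values of $\sigma$.

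1. If $p<\infty$ and $\sigma=\ell/p$, Lemma 4(i) for $2p\|\cdot\|_q^2$ gives $T=4d\log(e^2/\sigma)$.

2. If $\sigma=d/N$ and $\tau(\mathcal F)<\sigma$, then $\pi_i\le\sigma$ on $I$. There are at most $2N$ examples in Lemma 1. Subadditivity of entropy therefore gives $\log|\mathcal F|\le\sum_{i\in I}H(\pi_i)\le2d\log(e/\sigma)=:T$.

3. If $\sigma=1/(2M)$, we may take $T=0$, as we now show.

Order the functionals lexicographically by $(\|u\|_q,\|u\|_2)$, and choose $B_0\in\mathcal F$ with $u_{B_0}$ largest. The functionals strictly smaller than $u_{B_0}$ form a convex set, which misses the feasible set for $B_0$. By Helly's theorem, it already misses the feasible set of a set $A$ of at most $M$ constraints retained by $B_0$.

Every other $B\in\mathcal F$ meets $A$. Otherwise the midpoint of $u_B$ and $u_{B_0}$ would satisfy those constraints and be strictly smaller. Thus $|\mathcal F|\ge2$ implies $\sum_{i\in A}\pi_i\ge1/2$. Since $A\subset I$, this gives $\tau(\mathcal F)\ge1/(2M)$, as required.

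Taking the best of the three choices, we obtain $\log|\mathcal F|\le k(\mathcal F)+O(d\log(e\Lambda))$. Lemma 1 gives both upper bounds for the SVM. After division by $e$, the data have margin $\gamma/e$ in the $L_\ell$ norm. Applying (18) to the $L_\ell$ SVM shows that $E^*\lesssim d/N$.

*Lower bounds.* Identify $X$ with $L_p$ of the uniform probability on $M$ points. For a small absolute constant $c_1$, put

$$a=32\gamma,\qquad k=\lfloor c_1d\rfloor,\qquad n=k\lceil40\Lambda^{1/20}\rceil,\qquad\eta=\frac k{80n},\qquad s=10a^2k.$$

Choose $c_1$ so that

$$s/p\le\eta/10,\qquad e^{7s}\le M^{0.1},\qquad N\ge C_0n\log n.$$

This is possible because $s\lesssim c_1\ell$, $\ell/p\le1/\Lambda$ and $N/d\ge\max\{\Lambda,\log^2d\}$. Taking $\gamma_0$ small then ensures that $k\asymp d$ and that $M$ is large.

Let $x$ be the constant function $1$, and let all coordinates of $z_1,\dots,z_n$ be independent random signs. For $\theta\in\{-1,0,1\}^n$ with at most $10k$ nonzero entries, consider the Riesz product

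$$w_\theta=\prod_i(1+a\theta_iz_i)\ge0.$$

At each coordinate,

$$\mathbb Ew_\theta=1,\qquad\mathbb Ew_\theta z_i=a\theta_i,\qquad\mathbb Ew_\theta^2\le e^s,\qquad\mathbb Ew_\theta^4\le e^{7s}.$$

The averages of $w_\theta$, $w_\theta z_i$ and $w_\theta^2$ over the $M$ coordinates thus have variance at most $M^{-0.9}$. With probability at least $0.99$, all of them are within $\epsilon=10\sqrt{(n+2)M^{-0.9}}$ of their means.

Since $n\lesssim M^{1/20+1/3}\log M$, we have $\epsilon\lesssim M^{-1/4}$, while $a\eta\gtrsim M^{-1/6-1/20}$. Hence $\epsilon\le a\eta/10$ for large $M$. Hölder's inequality gives

$$1-\epsilon\le\|w_\theta\|_q\le\|w_\theta\|_1^{1-2/p}\|w_\theta\|_2^{2/p}\le(1+\epsilon)e^{s/p}\le1+\eta/4.$$

For each fixed $\theta$, therefore, with probability at least $0.99$ the functional $w=w_\theta/\|w_\theta\|_q$ satisfies

$$w(x)\ge1-\eta,\qquad|w(z_i)-a\theta_i|\le a\eta\quad(1\le i\le n).\tag{19}$$

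Taking $\theta=-\mathbf 1_B$ verifies the hypothesis of Lemma 5. It follows that $E(N,\gamma)\gtrsim(d/N)\log(e\Lambda)$.

For $E^*$, take independent random signs $\theta_1,\dots,\theta_k$ and set the other entries to zero. Give each labeled input $(z_i,\theta_i)$, $i\le k$, probability $1/N$, and give $(x,1)$ the rest. The error of any learner on these $k$ inputs is at most $k/N$, and its mean is at least $\frac k{2N}(1-1/N)^N\ge\frac k{8N}$. By (19), the distribution has margin $\gamma$ with probability at least $0.99$. Hence $E^*\ge(1/8-1/100)k/N$. $\square$

### 6.2. The Range $1<p\le2$

**Theorem 4** *Let $1<p\le2$, $\gamma\le1/4$ and $M,N\ge(2/\gamma)^q$. Then $E^*(N,\gamma)\asymp\gamma^{-q}/N$ and*

$$\frac{(2-2\gamma)^q}q\lesssim\frac{E(N,\gamma)}{E^*(N,\gamma)}\lesssim2^q\log q.\tag{20}$$

*For every distribution with margin $\gamma$, the SVM has error $\lesssim((2/\gamma)^q\log q+\log(1/\delta))/N$ with probability at least $1-\delta$. All constants are absolute.*

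The order of $E^*$ is known [11–13]. The theorem shows that the SVM matches it for each fixed $p$, but not uniformly in $p$. At $\gamma=1/4$, the coefficient of $1/N$ is of order $4^q$ for the best learner and at least of order $6^q/q$ for the SVM.

**Proof** The space has type $p$ with $T=1$, and every labeling of $n$ coordinate vectors has margin $n^{-1/q}$. Thus $d_\gamma=\lfloor\gamma^{-q}\rfloor$, and (3) gives $E^*$. By (16), the function $2^{q-1}\|\cdot\|_q^q$ is admissible. Lemmas 4(i) and 1 give the upper bounds.

For the lower bound, define $b$ by $2b/(1+b)=2^{1/q}\gamma$. Then $b\le1/3$ and

$$\tfrac12(2/\gamma-2)^q\le b^{-q}\le(2/\gamma)^q.$$

Put $\lambda=5b^q$ and $n=\lfloor1/(q\lambda)\rfloor\ge1$. Using $n+1\le M$ coordinates, set

$$g=2be_0-\lambda\sum_{i=1}^ne_i,\qquad f_i=be_0+e_i.$$

We have $\|f_i\|_p\le1+b$ and $\|g\|_p\le2b+(n\lambda)^{1/p}\lambda^{1/q}\le4b\le1+b$.

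The vector with zeroth entry $(1+n\lambda/2)/(2b)$ and the next $n$ entries equal to $1/2$ takes values at least one on all these examples. The $q$th power of its norm is at most $2(2b)^{-q}$. After division by $1+b$, the examples therefore have margin $\gamma$. Give each $f_i$ probability $1/N$ and give $g$ the rest, which is at least $0.9$.

We claim that, if $g$ occurs, every missing $f_i$ is misclassified. Let $u$ have least norm subject to taking values at least one on the sample. There are multipliers $\alpha,\alpha_i\ge0$, with $\alpha_i=0$ for the missing examples, such that

$$u_0^{q-1}=2b\alpha+b\sum_i\alpha_i,\qquad\mathrm{sgn}(u_i)|u_i|^{q-1}=\alpha_i-\lambda\alpha,\tag{21}$$

and $u_0\ge0$. Put $y=bu_0$ and $t=(\lambda\alpha)^{1/(q-1)}$. Then $u_i\ge-t$ for all $i$, and a missing example has value $y-t$.

Suppose that $t\le y$. The constraint for $g$ gives $1\le(2+n\lambda)y$, so $y>0$ and $1-y\le(1+1/q)y$. If $\alpha_i>0$, then $u_i=1-y$, and (21) gives $\alpha_i\le4y^{q-1}$. Also $\alpha\le y^{q-1}/\lambda$. Hence

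$$(y/b)^{q-1}\le by^{q-1}(2/\lambda+4n)\le4by^{q-1}/\lambda.$$

This says that $\lambda\le4b^q$, a contradiction.

For each $i$, the event that $g$ occurs and $f_i$ does not has probability bounded below. Thus $E\gtrsim n/N\gtrsim(2/\gamma-2)^q/(qN)$. $\square$

## 7. CONCLUSIONS

For noise-free data with a small fixed margin, two geometrical properties determine the order of the worst-case learning curve of the hard-margin SVM. Nontrivial type decides whether it learns, and uniform compactness of the slices decides whether it learns at the optimal order. An equivalent norm can secure that order exactly in superreflexive spaces.

In the ranges of Theorems 3 and 4, every fixed $p\in(1,\infty)$ gives an SVM that is optimal up to a factor depending only on $p$. The worst such factor grows like $\log p$ as $p\to\infty$ and exponentially in $p/(p-1)$ as $p\to1$. We have not closed the gap in (20), nor treated dimensions and sample sizes below the stated thresholds.
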